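# Stochastic Gradient Made Unstable: Step-Size Limits of Anchor Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The S3GD method of Mu, Liu and Fan replaces the full gradient in SVRG by derivatives propagated from $m$ anchor samples. It is claimed to converge, up to an approximation error, for all step sizes below $1/(8L)$. We show that this claim fails and determine which step sizes are safe.

Normalize $L=1$, and consider $n$ samples in dimension $d$, mini-batches of size $p$ and $\mu$-strongly convex regularizers. For the square loss, every anchor graph has an explicit eigenvalue $\Lambda$ with the following property. Among steps up to $1/16$, those below $cp/\Lambda$ are stable for all regularizers, while each one above $Cp\log(2np)/\Lambda$ diverges in expectation for some regularizer. Yet on ridge regression every graph is stable at step $1/5$. If anchors must be samples, the best selection has a threshold of order $\min\{1,pm/d\}$ on worst-case problems.

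We also give a squared-hinge SVM, with Tikhonov regularization and anchors at distance $O(\rho)$, on which S3GD with $p=1$ needs $\Omega(1/\mu+\rho^2/\mu^2)$ iterations to shrink a large initial error by a constant factor. This holds for every predetermined schedule of steps at most 1, and it is tight. Plain SGD needs $O(1/\mu)$. Finally, anchors placed at centroids of samples with a common nonnegative loss restore a constant step size.

The stability bounds are stated here for geometric epoch lengths, and a fixed epoch length $K$ costs at most a factor $K$. The lower bounds hold in both cases.

## 1 Introduction

Many learning tasks reduce to regularized risk minimization with a linear predictor:
$$
w^*=\arg\min_w\ \{F(w):=P(w)+R(w)\},\qquad P(w)=\frac1n\sum_{i=1}^n\psi_i(w^\top x_i). \tag{1}
$$
Each $\psi_i$ is a smooth convex loss, such as the square loss $\frac12(t-y_i)^2$ or the squared hinge loss $\frac12(1-y_it)_+^2$. The convex regularizer $R$ may be non-smooth and may include constraints.

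Stochastic gradient descent (SGD) has cheap but noisy iterations. SVRG [2] and its proximal version [3] remove the noise using a full gradient at a snapshot $\tilde w$, which costs a pass over the data. Mu, Liu and Fan [1] avoid this pass. Their method S3GD links the samples to anchors $z_1,\dots,z_m$ by weights $\gamma_{ij}\ge0$ with $\sum_j\gamma_{ij}=1$. It uses the unbiased estimator
$$
g_i=\big(\psi_i'(w^\top x_i)-c_i(\tilde w)\big)x_i+\frac1n\sum_{l}c_l(\tilde w)x_l,
\qquad c_i(w)=\sum_j\gamma_{ij}\,\psi_i'(w^\top z_j). \tag{2}
$$
The average in (2) is written $\nabla H(\tilde w)$ in [1]. Theorem 3.1 there asserts that, for steps below $1/(8L)$ and long enough epochs, S3GD converges geometrically up to an error proportional to $\max_w|H(w)-P(w)|$. Since the purpose of the method is to permit large steps, we ask how large they can be.

Earlier work on approximate gradient corrections gives sufficient conditions. The closest is that of Hofmann et al. [4], who also share scalar derivatives between neighboring samples. They bound the resulting error in terms of $\|w\|$, and either assume bounded iterates or fall back on exact gradients. Allen-Zhu et al. [5] exploit clusters, and Gower et al. [6] use approximate Hessians under a relative-error assumption. The general theory of proximal SGD [7] assumes a bound on the noise in terms of suboptimality.

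In the other direction, exact mean-square thresholds are known for unconstrained, linearized SGD [8]. Artificial oracles whose noise grows with distance are known to cause divergence [9, Prop. 9.5] and to worsen non-convex complexity [10]. We know of no earlier result showing that a noise condition is necessary for a proximal method on each given data set.

Our contributions, with $L=1$, are as follows.

- **A threshold for every graph.** For the square loss and steps up to $1/16$, the usual noise condition is necessary for stability under all regularizers, up to a logarithm (Theorem 3.1). It is not needed for ridge regression. So a proximal step, although non-expansive, can destabilize a stable method.
- **The limit of sample anchors.** For the square loss, the best choice of $m$ sample anchors has worst-case threshold of order $\min\{1,pm/d\}$ (Theorem 4.1). Divergence can occur even when $H=P$, which contradicts [1, Theorem 3.1].
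- **A tight iteration bound.** On an unconstrained SVM, S3GD with $p=1$ needs a number of iterations quadratic in $1/\mu$, under any predetermined steps at most 1 (Theorem 4.2).
- **A repair.** If each anchor is the centroid of samples sharing one nonnegative loss, a guarantee of the form claimed in [1] holds (Theorem 4.3).

The matching upper bounds refer to geometric epoch lengths, defined below. Section 2 fixes the setting, Section 3 proves the general threshold, Section 4 treats specific anchors and losses, and Section 5 concludes.

## 2 The Studied Algorithm

### 2.1 Notations and Assumptions

**Notations.** Norms are Euclidean or spectral. We write $f(w)=F(w)-F(w^*)$ and $\Sigma=\frac1n\sum_ix_ix_i^\top$. For vectors indexed by a uniformly random $i$, $\operatorname{Var}_i$ is the mean squared distance from their mean.

**Assumption 2.1 (strong convexity).** $R$ is closed, proper and $\mu$-strongly convex, with $0<\mu\le1$. It may take the value $+\infty$.

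**Assumption 2.2 (smoothness).** Each $\psi_i$ is convex with a 1-Lipschitz derivative. Samples and anchors have norm at most 1.

Thus $L=1$. Data with $\|x_i\|^2\le L$ reduce to this case by rescaling, which turns the step size $\eta$ into $\eta L$ and $\mu$ into $\mu/L$.

### 2.2 Algorithmic Framework

Each iteration draws $p$ independent uniform indices and averages (2) over them, obtaining $g$. It then sets
$$
w_{t+1}=\operatorname{prox}_{\eta R}(w_t-\eta g).
$$
Epochs begin at times $0=t_0<t_1<\cdots$, chosen independently of the indices. The snapshot is $\tilde w_t=w_{t_s}$ for $t_s\le t<t_{s+1}$. We consider two rules.

- *Fixed epochs:* $t_s=sK$, as in Algorithm 1 of [1]. Put $\chi=K$.
- *Geometric epochs:* after each step a new epoch begins with probability $1/K$, as in [4], [11]. Put $\chi=1$.

The graph of [1] is built by clustering the features with $m$-means and taking the sample nearest each center as an anchor. Each sample is then linked to its $k$ nearest anchors. Unless stated otherwise, we allow arbitrary anchors and convex weights.

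Fix the data, the losses, the graph and $\mu$. A step size is **stable** if $\sup_t\mathbb E\|w_t\|^2<\infty$ for every $R$ satisfying Assumption 2.1 and every $w_0\in\operatorname{dom}R$. It is **divergent** if, for some such $R$ with $0\in\operatorname{dom}R$, the run from $w_0=0$ has $\mathbb E\|w_t\|\to\infty$.

### 2.3 Gradient Noise under the Square Loss

Put
$$
\hat x_i=\sum_j\gamma_{ij}z_j,\qquad C_i=x_i\hat x_i^\top-\frac1n\sum_lx_l\hat x_l^\top .
$$
Let $S$ and $C$ be the mini-batch averages of $x_ix_i^\top$ and $C_i$. For the square loss,
$$
g=Sw-C\tilde w-\bar y,\qquad \bar y=\frac1n\sum_iy_ix_i .
$$
Here $0\preceq S\preceq I$, $\mathbb ES=\Sigma$, $\mathbb EC=0$ and $\|C\|\le2$. Stability will be governed by the generalized eigenvalue
$$
\Lambda=\max_{\|u\|=1}\frac{\frac1n\sum_i\|C_iu\|^2}{u^\top\Sigma u+\mu}. \tag{3}
$$

## 3 Stability Analysis

The main theorem rests on two lemmas. The first is a standard sufficient condition in the style of [3], [7], [11]. It uses the following inequality, which is Lemma 3.4 of [3]:
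$$
\frac1n\sum_i\big\|\big(\psi_i'(w^\top x_i)-\psi_i'(w^{*\top}x_i)\big)x_i\big\|^2\le2f(w). \tag{4}
$$

**Lemma 3.1.** *Let the $c_i$ be any functions such that*
$$
\operatorname{Var}_i\big[(\psi_i'(w^{*\top}x_i)-c_i(w))x_i\big]\le\beta f(w)+\sigma^2\quad\text{on }\operatorname{dom}R. \tag{5}
$$
*Suppose $\eta\le1/16$ and $8\eta\chi\beta\le p$. Put $\omega_t=K$ for geometric epochs and $\omega_t=1-(t\bmod K)/K$ for fixed epochs. Define*
$$
\Phi_t=(1+\eta\mu)\|w_t-w^*\|^2+\eta f(w_t)+\eta\omega_tf(\tilde w_t).
$$
*Then, with $r=\min\{\eta\mu/2,\,1/(2K)\}$,*
$$
\mathbb E\Phi_t\le(1-r)^t\Phi_0+\frac{4\eta^2\sigma^2}{pr}.
$$

*Proof.* Condition on the past. Write $w,w^+$ for consecutive iterates and $\xi=g-\nabla P(w)$. Strong convexity of the proximal subproblem gives
$$
g^\top(w^+-w^*)+R(w^+)-R(w^*)\le\frac{\|w-w^*\|^2-\|w^+-w\|^2-(1+\eta\mu)\|w^+-w^*\|^2}{2\eta}.
$$
Smoothness and convexity give
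$$
P(w^+)-P(w^*)\le\nabla P(w)^\top(w^+-w^*)+\tfrac12\|w^+-w\|^2 .
$$
Add the two, and use $\mathbb E\xi=0$ and $\xi^\top(w-w^+)\le\eta\|\xi\|^2+\|w^+-w\|^2/(4\eta)$. This yields
$$
\mathbb E\big[(1+\eta\mu)\|w^+-w^*\|^2+2\eta f(w^+)\big]\le\|w-w^*\|^2+2\eta^2\mathbb E\|\xi\|^2 .
$$
By (4) and (5), $p\,\mathbb E\|\xi\|^2\le4f(w)+2\beta f(\tilde w)+2\sigma^2$. Under either epoch rule,
$$
\mathbb E[\omega_{t+1}f(\tilde w_{t+1})]\le\mathbb Ef(w^+)+(\omega_t-1/\chi)f(\tilde w).
$$
Therefore
$$
\mathbb E\Phi_{t+1}\le\|w-w^*\|^2+\frac\eta2f(w)+\eta\Big(\omega_t-\frac1{2\chi}\Big)f(\tilde w)+\frac{4\eta^2\sigma^2}p .
$$
Since $\omega_t\chi\le K$, the right side is at most $(1-r)\Phi_t+4\eta^2\sigma^2/p$. Iterating proves the claim. ∎

The second lemma is the main construction. We confine the iterates to a narrow cone. Noise throws them against its wall, and each projection moves them outward along the axis. Their larger norm then produces larger noise. Outward drift of this kind is familiar from reflected Brownian motion in a wedge [12]. Here the axis need not be an eigenvector of $\Sigma$, and we add a rank-one penalty so that the resulting cross term telescopes.

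**Lemma 3.2.** *Consider the square loss. Let $\|u\|=1$ and $J>0$, and put $\nu=u^\top\Sigma u+\mu$ and $\pi=\Pr(\|Cu\|\ge J)$. If*
$$
\eta\le1/16\qquad\text{and}\qquad\eta\pi J^2\ge1024\,\nu,
$$
*then $\eta$ is divergent, under either epoch rule and for every $K$.*

*Proof.* The hypotheses imply $J\le2$ and $\nu\le\pi J^2/128^2$. Put $\epsilon=\eta J/8\le1/64$. For a vector $w$, write $a=u^\top w$ and $w^\perp=w-au$. Define $\tilde a$ and $a^+$ likewise for $\tilde w$ and $w^+$.

**1) The regularizer.** Let $q=(\Sigma u)^\perp$ and $v=\nu u-q$. Since $\Sigma\preceq I$, we have $\|q\|^2\le\nu$. On the cone $\mathcal W=\{w:\|w^\perp\|\le\epsilon a\}$, define
$$
R(w)=(\bar y-u)^\top w+\frac\mu2\|w\|^2+\frac{(v^\top w)^2}{2\nu},
$$
and put $R=+\infty$ elsewhere. All iterates lie in $\mathcal W$.

With $w^\circ=w-\eta Sw+\eta C\tilde w+\eta u$, the optimality condition of the proximal step is
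$$
w^\circ=(1+\eta\mu)w^++\frac{\eta\,v^\top w^+}{\nu}\,v+\zeta, \tag{6}
$$
where $\zeta$ is normal to $\mathcal W$ at $w^+$. Thus $\zeta^\top w^+=0$, and $\zeta^\top(u+\epsilon e)\le0$ whenever $e\perp u$ and $\|e\|\le1$. The latter gives
$$
-u^\top\zeta\ge\epsilon\|\zeta^\perp\|\ge0. \tag{7}
$$
Taking the inner product of (6) with $w^+$ gives $\|w^+\|\le\|w^\circ\|$. Hence
$$
a^+\le1.001\,(a+\tilde a/8)+\eta. \tag{8}
$$

**2) Hitting the wall.** Let $\mathcal E$ be the event that $\|Cu\|\ge J$ and $u^\top Su\le(J/64)^2$. It is independent of the past, and Markov's inequality gives $\Pr(\mathcal E)\ge\pi/2$. On $\mathcal E$,
$$
\|Su\|\le J/64,\qquad |u^\top Cu|\le\sqrt{u^\top Su}+\sqrt\nu\le J/32 .
$$
Since $\eta J=8\epsilon$, on $\mathcal E$ we obtain
$$
\eta\|(C\tilde w)^\perp\|\ge\eta\tilde a\,(J-J/32-2\epsilon)\ge7.6\,\epsilon\tilde a,
$$
$$
\|w^\perp\|+\eta\|Sw\|\le\epsilon a+\eta a\,(J/64+\epsilon)\le1.2\,\epsilon a .
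$$
Also $|v^\top w^+|\le(\nu+\epsilon\sqrt\nu)a^+$. So the first two terms on the right of (6) have a component orthogonal to $u$ of norm at most
$$
\big((1+\eta\mu)\epsilon+\eta\sqrt\nu+\eta\epsilon\big)a^+\le1.25\,\epsilon a^+ .
$$
Combining these bounds with (6) and (8) gives
$$
\|\zeta^\perp\|\ge\epsilon\,(7.4\,\tilde a-2.5\,a-1.25\,\eta)\quad\text{on }\mathcal E. \tag{9}
$$

**3) Growth along the axis.** Define $\ell(w)=a-\eta q^\top w$. On $\mathcal W$ we have $|\ell(w)-a|\le a/1000$. Since $u^\top v=\nu$, equation (6) gives
$$
u^\top w^\circ=\ell(w^+)+\eta(\mu+\nu)a^++u^\top\zeta .
$$
On the other hand, conditionally on the past,
$$
\mathbb E[u^\top w^\circ]=\ell(w)-\eta(u^\top\Sigma u)a+\eta .
$$
Put $\theta=\epsilon^2\Pr(\mathcal E)$, so that $8\eta\nu\le\theta\le1/4096$. By (7) and (9),
$$
\mathbb E[\ell(w^+)+2\eta\nu a^+]\ge\ell(w)-\eta\nu a+\theta(7.4\,\tilde a-2.5\,a)+\eta/2 .
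$$
Now fix the epoch times and let $\ell_t=\mathbb E\ell(w_t)\ge0$. For $t_s\le t<t_{s+1}$, the last display implies
$$
(1+\theta/3)\,\ell_{t+1}\ge(1-3\theta)\,\ell_t+7\theta\,\ell_{t_s}+\eta/2 .
$$
In particular $\ell_{t_1}>0$. Induction within an epoch gives $\ell_t\ge(1+3\theta)\ell_{t_s}$ for $t_s<t\le t_{s+1}$. Thus $\mathbb E\|w_t\|\ge\ell_t/2$ grows at least geometrically in the number of epochs. For geometric epochs, Fatou's lemma removes the conditioning on the epoch times. ∎

We can now state the main result.

**Theorem 3.1.** *Consider the square loss, with any data and any anchor graph.*

*(a) Every $\eta\le\min\{1/16,\ p/(32\chi\Lambda)\}$ is stable.*

*(b) Every $\eta$ with $2048\,p\ln(2np)/\Lambda\le\eta\le1/16$ is divergent.*

*(c) If $R(w)=\frac\mu2\|w\|^2$, then $\sup_t\mathbb E\|w_t\|^2<\infty$ for every $\eta\le1/5$, whatever the values of $\Lambda$ and $K$.*

*Proof.* (a) The vector in (5) equals
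$$
\big((x_i-\hat x_i)^\top w^*\big)x_i-x_i\hat x_i^\top(w-w^*).
$$
Moreover, $2f(w)\ge(w-w^*)^\top(\Sigma+\mu I)(w-w^*)$. So (5) holds with $\beta=4\Lambda$ and $\sigma^2=8\|w^*\|^2$, and Lemma 3.1 applies.

(b) Let $u$ attain the maximum in (3), and put $Z=\|Cu\|^2$. Then $\mathbb EZ=\Lambda\nu/p$ and $Z\le\max_i\|C_iu\|^2\le np\,\mathbb EZ$. Let $W=\max_{s>0}s\Pr(Z\ge s)$. Integrating the tail gives
$$
\mathbb EZ\le\frac{\mathbb EZ}2+\int_{\mathbb EZ/2}^{np\,\mathbb EZ}\frac Ws\,ds=\frac{\mathbb EZ}2+W\ln(2np).
$$
Thus $\eta W\ge1024\,\nu$, and Lemma 3.2 applies.

(c) We bound second moments in the semidefinite order, a technique from the analysis of least-squares SGD [13]. Fix the epoch times and put $e_t=w_t-w^*$. Then
$$
(1+\eta\mu)e_{t+1}=(I-\eta\Sigma)e_t-\eta\xi,
$$
where $\xi$ is the centered mini-batch average of $r_ix_i$, with
$$
r_i=x_i^\top e_t-\hat x_i^\top(\tilde w_t-w^*)+(x_i-\hat x_i)^\top w^* .
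$$
Let $M=\max\{\|e_0\|^2,4\|w^*\|^2\}$, and suppose $\mathbb Ee_je_j^\top\preceq MI$ for all $j\le t$. Then $\mathbb Er_i^2\le9M$ for each $i$, so $\mathbb E\xi\xi^\top\preceq9M\Sigma$. Hence
$$
\mathbb Ee_{t+1}e_{t+1}^\top\preceq M\big(I-(2\eta-10\eta^2)\Sigma\big)\preceq MI ,
$$
and the claim follows by induction. ∎

**Remarks:** For geometric epochs, parts (a) and (b) locate the threshold of each graph, in the range $\eta\le1/16$, within a factor $O(\log(2np))$. The regularizer in (b) depends on the data, the graph and $\eta$. Part (c) shows that an analysis of the unconstrained linear recursion cannot detect this threshold.

Plain proximal SGD is the case $c_i=0$ of Lemma 3.1, with $\beta=0$. It is therefore stable at every step size in (b). We may also take $\beta=0$ when the $\psi_i'$ are bounded. This covers the logistic loss, which is used in all experiments of [1], so those experiments could not have shown divergence.

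## 4 Instances of Applications

### 4.1 Anchors Drawn from the Training Set

S3GD requires its anchors to be samples. To find the best such choice, we use the following theorem of Marcus, Spielman and Srivastava [14, Theorem 1.4]. Let $v_j$ be independent, finitely supported random vectors with $\sum_j\mathbb Ev_jv_j^\top=I$ and $\mathbb E\|v_j\|^2\le\delta$. Then $\|\sum_jv_jv_j^\top\|\le(1+\sqrt\delta)^2$ with positive probability. The same holds when $\sum_j\mathbb Ev_jv_j^\top\preceq I$, by adding short deterministic vectors.

**Theorem 4.1.** *Consider the square loss.*

*(a) For any data and any partition into $m$ clusters, some graph with at most $2m$ sample anchors and one edge per sample has $\Lambda\le5+8d/m$. Its cost $\sum_i\|x_i-\hat x_i\|^2$ is at most three times the $m$-means cost of the partition.*

*(b) Let $d\ge2$, $0<\rho^2\le1/2$ and $\mu\le\rho^2/(d-1)$. Take as data the points $\pm\sqrt{1-\rho^2}\,e_d+\rho e_j$ for $1\le j<d$, where the $e_j$ are coordinate vectors. For every choice of at most $m$ sample anchors and every convex weighting, each $\eta$ with*
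$$
10^5\,pm/(d-1)\le\eta\le1/16
$$
*is divergent.*

*Proof.* (a) Put $Q=\Sigma+\mu I$ and give sample $i$ the mass $x_i^\top Q^{-1}x_i/n$. The total mass is at most $d$.

Make each sample of mass above $d/m$ its own anchor. Within each cluster, pack the other samples into groups, closing a group as soon as its mass exceeds $d/m$. Every group has mass at most $2d/m$, and each cluster has at most one unfinished group. So there are at most $2m$ groups and singletons in total.

Let a group $G$ have mean $\bar x_G$ and mean squared radius $s_G^2$. At least half of its samples satisfy $\|x-\bar x_G\|^2\le2s_G^2$. Choose its anchor $z_G$ uniformly among these, independently for different groups. Then
$$
\sum_{i\in G}\|x_i-z_G\|^2\le3|G|s_G^2 .
$$
Refining a partition does not increase its cost, so the cost bound follows.

Put $v_G=\sqrt{|G|/(2n)}\,Q^{-1/2}z_G$. Then
$$
\mathbb Ev_Gv_G^\top\preceq\frac1n\sum_{i\in G}Q^{-1/2}x_ix_i^\top Q^{-1/2}.
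$$
The cited theorem therefore applies with $\delta=2d/m$. Adding the singletons, some choice of anchors satisfies
$$
\frac1n\sum_i\hat x_i\hat x_i^\top\preceq\Big(1+2\big(1+\sqrt{2d/m}\big)^2\Big)Q\preceq(5+8d/m)\,Q .
$$
Finally, the numerator of (3) is at most $\frac1n\sum_i(\hat x_i^\top u)^2$.

(b) Let $\mathcal J$ be the set of indices $j<d$ that occur in the anchors, and put $u=|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}e_j$. Every anchor, and hence every $\hat x_i$, has inner product $\rho/\sqrt{|\mathcal J|}$ with $u$. Also $u^\top\Sigma u=\rho^2/(d-1)$, so $\nu\le2\rho^2/(d-1)$.

The last coordinate of $Cu$ is $\rho\sqrt{(1-\rho^2)/|\mathcal J|}$ times the mean of $p$ independent signs. By the Paley–Zygmund inequality, the square of this mean is at least $1/(2p)$ with probability at least $1/12$. Apply Lemma 3.2 with $J^2=\rho^2/(4mp)$ and $\pi\ge1/12$. ∎

**Remarks:** For $m\ge2$ and geometric epochs, Theorems 3.1(a) and 4.1 give a worst-case threshold of order $\min\{1,pm/d\}$ in the range $\eta\le1/16$, with no logarithmic gap. In (b), $\rho$ can be arbitrarily small. So divergence can occur with every sample arbitrarily close to its anchor, provided $\mu$ is small too.

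### 4.2 An Exact Surrogate That Diverges

Take $N$ copies of each of $(0,\pm1)$ and $(0,\pm\frac12)$, and one copy of each of $(\frac16,\pm\frac56)$. Use the square loss with zero responses. Let $n=4N+2$ and $\mu=1/n$.

Build the graph as in [1], with $m=2$ and $k=1$. For large $N$, the optimal clusters are the upper and lower points, and their centers tend to $(0,\pm\frac34)$. The anchors are therefore $(\frac16,\pm\frac56)$. By symmetry and the identity $(1+\frac12)\frac56=1+\frac14$,
$$
\frac1n\sum_ix_i\hat x_i^\top=\Sigma .
$$
Thus the surrogate is exact: $H=P$.

For $u=(1,0)$, however, every $\|C_iu\|$ is at least $1/12$, while $\nu=19/(18n)$. Hence $\Lambda\ge n/152$. By Theorem 3.1(b), for any fixed $p$, any $\eta\le1/16$ is divergent once $N$ is large, for every epoch length.

This contradicts Theorem 3.1 of [1] for the algorithm stated there. The proof in [1] fails in its Lemma 3.2. That lemma treats $c_i(w)x_i$ as a gradient field, which it need not be. It also bounds an average of minima from below by the minimum of the average, whereas the reverse inequality holds.

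### 4.3 Squared Hinge Loss

With the squared hinge loss, the data can supply the walls of the cone, so no constraint is needed.

For $0<\rho\le1/4$, put $s_\pm=(\rho,\pm1)$. The *six-point SVM* has two copies each of $s_+$ and $s_-$ with label $+1$, and one copy each of $-s_+$ and $-s_-$ with label $-1$. Its regularizer is $\frac\mu2\|w\|^2$ with $\mu\le1/4$, and its minimizer is $w^*=(\rho/(\rho^2+\mu),0)$. We leave this instance unscaled, so $L=1+\rho^2$.

With $m=2$ and $k=1$, the construction of [1] finds the centers $(\rho/3,\pm1)$ and the anchors $s_\pm$. It links $-s_\pm$ to $s_\mp$, at distance $2\rho$.

**Theorem 4.2.** *(a) Under Assumptions 2.1 and 2.2, suppose $\frac1n\sum_{i,j}\gamma_{ij}\|x_i-z_j\|^2\le\rho^2$. Then (5) holds with $\beta=4+8\rho^2/\mu$ and $\sigma^2=4\rho^2\|w^*\|^2$.*

*On the six-point SVM with $p=1$, the following hold under either epoch rule.*

*(b) If $8\cdot10^4\mu/\rho^2\le\eta\le1$, then $\mathbb E\|w_t\|\to\infty$ from every starting point.*

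*(c) Let $w_0=(a_0,0)$ with $a_0\ge8/\rho$. For every deterministic schedule $\eta_t\in(0,1]$,*
$$
\mathbb E\|w_t-w^*\|\ge\frac{\|w_0-w^*\|}8\qquad\text{for all }t\le\max\Big\{\frac1\mu,\ \frac{\rho^2}{4\cdot10^4\mu^2}\Big\}.
$$

*Proof.* By (4), the left side of (5) is at most
$$
4f(w)+2\mathcal R(w),\qquad\text{where }\ \mathcal R(w)=\frac1n\sum_i\big(\psi_i'(w^\top x_i)-c_i(w)\big)^2. \tag{10}
$$
Part (a) follows from $\mathcal R(w)\le\rho^2\|w\|^2\le2\rho^2\|w^*\|^2+4\rho^2f(w)/\mu$. For (b) and (c), write $w=(a,b)$ and condition on the past.

**1) Drift and noise.** We have $(1+\eta\mu)w^+=w-\eta g$ and
$$
-\nabla P(w)=\alpha_+s_++\alpha_-s_-,\qquad\alpha_\pm=\tfrac12(1-\rho a\mp b)_+ .
$$
The sum $\alpha=\alpha_++\alpha_-$ satisfies
$$
\alpha\ge\max\{0,\ 1-\rho a,\ (|b|-\rho a)/2\},\qquad(1+\eta\mu)\,\mathbb Ea^+=a+\eta\rho\alpha. \tag{11}
$$
The samples $s_+$ and $-s_+$ have the same gradient but different anchors. The same is true of $s_-$ and $-s_-$. Within these two pairs, the estimators (2) differ by $D_+s_+$ and $D_-s_-$, where
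$$
D_\pm=(1+\tilde w^\top s_\mp)_+-(1-\tilde w^\top s_\pm)_+ .
$$
The function $\phi(t)=(1+t)_+-(1-t)_+$ is odd and has slope at least 1. Hence
$$
|D_++D_-|=|\phi(\tilde w^\top s_+)-\phi(-\tilde w^\top s_-)|\ge2\rho|\tilde a| .
$$
Let $X$ and $Y$ be the images of $w$ and $w-\eta g$ under the map $(a,b)\mapsto(\rho a,b)$. Then $\|\mathbb EY-X\|\le1.01\,\eta\alpha$. Moreover, two of the six equally likely outcomes of $Y$ differ by $\eta D\,(\rho^2,\pm1)$, with $|D|\ge\rho|\tilde a|$.

**2) A growing potential.** Put $V=V(w)=a+\frac\rho2\|X\|$ and
$$
G:=(1+\eta\mu)\,\mathbb EV(w^+)-V=\eta\rho\alpha+\frac\rho2\big(\mathbb E\|Y\|-\|X\|\big).
$$
Since $\mathbb E\|Y\|\ge\|X\|-1.01\,\eta\alpha$, we have $G\ge0$. We claim that
$$
G\ge\theta\,(\tilde a-V/8),\qquad\theta=10^{-4}\eta^2\rho^2. \tag{12}
$$
As $G\ge0$, it suffices to prove this with any larger coefficient in place of $\theta$.

*Case 1: $|b|\le2\rho a$.* Let $e=X/\|X\|$, or $e=(1,0)$ if $X=0$, and let $e'$ be a unit vector orthogonal to $e$. Then $|e'^\top(\rho^2,\pm1)|\ge1/\sqrt5-\rho^2\ge3/8$.

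Let $\iota$ equal $+1$ and $-1$ on the two distinguished outcomes and $0$ elsewhere. With the signs suitably ordered, $\mathbb E[\iota\,e'^\top Y]\ge\eta\rho|\tilde a|/16$. For $h=\eta/300$, the vector $(1-h^2)e+h\iota e'$ has norm at most 1. Its inner product with $Y$ gives
$$
\mathbb E\|Y\|\ge(1-h^2)\|X\|-1.01\,\eta\alpha+h\eta\rho\tilde a/16 .
$$
Since $\|X\|\le\sqrt5\,\rho V$, we obtain $G\ge\frac{\eta^2\rho^2}{9600}(\tilde a-V/8)$.

*Case 2: $|b|>2\rho a$.* Here (11) gives $\alpha\ge\|X\|/5$. The two distinguished outcomes give $\mathbb E\|Y\|\ge\eta\rho\tilde a/6$. Combine this bound, with weight $\eta/20$, and the bound $\mathbb E\|Y\|\ge\|X\|-1.01\,\eta\alpha$, with weight $1-\eta/20$. The result is
$$
G\ge0.07\,\eta\rho\|X\|+\frac{\eta^2\rho^2}{240}\,\tilde a\ge\frac{\eta^2\rho^2}{240}(\tilde a-V/8),
$$
where the last step uses $\|X\|\ge\rho\max\{0,-V\}$. This proves (12).

**3) Two recursions.** Treating $a\ge0$ and $a<0$ separately, (11) gives $\|X\|\le4\alpha+2\rho a$. Thus $\rho\alpha\ge\frac12\big(V-(1+\rho^2)a\big)$.

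Fix the epoch times, let $\tau(t)$ be the time of the current snapshot, and use bars for expectations. Then (12) and (11) yield
$$
(1+\eta\mu)\bar V_{t+1}\ge(1-\theta/8)\bar V_t+\theta\,\bar a_{\tau(t)}, \tag{13}
$$
$$
(1+\eta\mu)\bar a_{t+1}\ge\Big(1-\frac{\eta(1+\rho^2)}2\Big)\bar a_t+\frac\eta2\bar V_t. \tag{14}
$$
All coefficients are nonnegative, and $\eta$ may depend on $t$.

For (b), let $A=\liminf\bar a_t$. The bound $\alpha\ge1-\rho a$ in (11) gives $A\ge\rho/(\rho^2+\mu)>0$. Since $\eta\mu\le\theta/8$ and $\tau(t)\to\infty$, (13) gives $\liminf\bar V_t\ge4A$. Then (14) gives
$$
A\ge\frac{4A}{1+\rho^2+2\mu}\ge2A .
$$
Hence $A=\infty$. Fatou's lemma again handles random epoch times.

For (c), put $U_t=\min\{\bar V_t,a_0\}$. We show by induction that, for $t\le\rho^2/(4\cdot10^4\mu^2)$,
$$
\bar a_t\ge a_0/4,\qquad U_t\ge a_0\big(1-2\cdot10^4\,t\mu^2/\rho^2\big)\ge a_0/2 .
$$
Suppose these hold up to time $t$. Then (14) gives $(1+\eta\mu)\bar a_{t+1}\ge(1+15\eta/32)a_0/4$, so $\bar a_{t+1}\ge a_0/4$. Also, (13) gives $(1+\eta\mu)\bar V_{t+1}\ge U_t+\theta a_0/8$. Therefore
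$$
U_t-U_{t+1}\le a_0\max_{\eta\ge0}\Big(\eta\mu-\frac{\eta^2\rho^2}{8\cdot10^4}\Big)=\frac{2\cdot10^4\,a_0\mu^2}{\rho^2},
$$
which completes the induction.

For $t\le1/\mu$, (11) directly gives $\bar a_t\ge a_0e^{-\mu t}\ge a_0/4$. In both ranges the claim follows, because the first coordinate of $w^*$ lies between $0$ and $a_0/8$. ∎

**Remarks:** The bounds are tight in order. By (a) and Lemma 3.1, steps of order $\min\{1,\mu/\rho^2\}$ are stable for geometric epochs. With such steps and $K\le1/(\eta\mu)$, S3GD shrinks a sufficiently large initial error on this instance eightfold in $O(1/\mu+\rho^2/\mu^2)$ iterations. The same lemma shows that plain SGD needs only $O(1/\mu)$.

### 4.4 Centroid Anchors

Suppose that all samples linked to the same anchor have the same loss. In classification, this is arranged by building one graph per class. For the square and logistic losses no change is needed, since the labels contribute only an affine term. That term can be moved into $R$ without affecting the iterates.

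Now keep the weights, discard unused anchors, and move each remaining anchor to
$$
z_j=\frac{\sum_i\gamma_{ij}x_i}{\sum_i\gamma_{ij}}. \tag{15}
$$
The numerators are the columns of the matrix $XM$ that S3GD already precomputes. Condition (15) is the stationarity condition of vector quantization, where its use with Jensen's inequality is classical [15].

**Theorem 4.3.** *Assume (15), and assume that the samples linked to each anchor share one nonnegative loss. Then the average in (2) is the gradient at $\tilde w$ of*
$$
H(w)=\frac1n\sum_{i,j}\gamma_{ij}\psi_i(w^\top z_j),
$$
*and every $\eta\le\min\{1/16,\ p/(64\chi)\}$ is stable. For such $\eta$ and geometric epochs with $K\ge1/(\eta\mu)$,*
$$
\mathbb Ef(\tilde w_t)\le4\Big(1-\frac1{2K}\Big)^tf(w_0)+\frac{32\,\eta\Delta}p,
$$
*where $\Delta=\min\{\sup_w|P(w)-H(w)|,\ F(w^*)-\inf R\}$ is finite.*

*Proof.* The gradient identity follows from (15). For a convex $\psi$ with 1-Lipschitz derivative,
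$$
\psi(t)-\psi(s)-\psi'(s)(t-s)\ge\tfrac12(\psi'(t)-\psi'(s))^2 .
$$
Take $t=w^\top x_i$ and $s=w^\top z_j$, and sum with weights $\gamma_{ij}/n$. The linear terms cancel by (15). Jensen's inequality then gives $\mathcal R(w)\le2(P(w)-H(w))$.

Since $H\ge0$ and $P\le f+F(w^*)-\inf R$, we have $P-H\le f+\Delta$ on $\operatorname{dom}R$. By (10), condition (5) holds with $\beta=8$ and $\sigma^2=4\Delta$. Lemma 3.1 gives stability.

For geometric epochs with $K\ge1/(\eta\mu)$, we have $r=1/(2K)$ and $\Phi_t\ge\eta Kf(\tilde w_t)$. Strong convexity gives $\Phi_0\le4\eta Kf(w_0)$. The stated bound follows. ∎

## 5 Concluding Remarks

Anchor propagation can make the noise grow in directions where the objective has little curvature. Ridge regression absorbs this noise, but a convex constraint or a one-sided loss can turn it into outward drift. With sample anchors, no step size depending only on $L$ is safe. With centroid anchors, a guarantee of the form intended in [1] holds, in terms of the same quantity $\sup|H-P|$.

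Our constants are not optimized, and divergence is proved in expectation rather than almost surely. We do not know whether the logarithm in Theorem 3.1(b) is necessary. We have also not optimized the factor $K$ in the stability bounds for fixed epochs.
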